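\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\RG}{R_{Genie}}

\begin{document}
\title{Non-Linear Computation Broadcast with Independent Side Information: Entropies Determine the Rate to a Sharp Factor Below Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In computation broadcast, a master node sends one message from which each of $K$ users computes a function of the datasets, using its own side information. We ask how accurately the joint entropies of the demands and the side information determine the optimal rate, and we answer this exactly when the users' side information is mutually independent. For every $K\ge2$, all finite alphabets and arbitrary demands, the optimal rate is then at most $\rho_K=4-2/\lceil K/2\rceil$ times the genie-aided lower bound. The achievability scheme builds independent sets of the broadcast graph from resampled copies of users. For the converse, we give a linear and a quadratic instance with identical joint entropies whose optimal rates have ratio arbitrarily close to $\rho_K$. Hence no lower bound that depends only on these entropies has a better worst-case guarantee. Without independence, the worst-case factor of the genie-aided bound is $K$. Finally, if the side information is independent and every pair among $K\ge3$ users has a compatible function at their common single-user rate, then all users can be served at $(K+2)/(K-2)$ times that rate.
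\end{abstract}

\section{Introduction}
One broadcast can serve many computations when the demands are related to each other and to what the users already store. The simplest description of these relations is the list of joint entropies of the demands and the side information. Sun and Jafar~\cite{SJ} showed that this list does not determine the optimal rate, even for two users, and called the missing information \emph{extra-entropic structure}. We study how much this structure can be worth when there are many users.

\subsection{Motivation and Contributions}
Deylam Salehi, Kizhakke Purakkal and Malak~\cite{DKM} consider $K$ users with arbitrary demands. They obtain an achievable rate $R_{ach}$ from a union of characteristic graphs, and they state a genie-aided lower bound $\RG$, which is a sum of $K$ conditional entropies. In both of their examples the users hold independent datasets. Serving the users separately shows that the optimal rate $R^*$ is at most $K\RG$. Since the genie gives a user the data of up to $K-1$ others, one might expect the loss to grow with $K$. We show that under independence it stays bounded, and we find its exact worst case. Put
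\begin{equation}
\rho_K\triangleq\frac{K(K-1)}{\lfloor K^2/4\rfloor}=4-\frac{2}{\lceil K/2\rceil},
\end{equation}
so that $\rho_2,\rho_3,\rho_4,\ldots=2,\,3,\,3,\,\frac{10}{3},\,\frac{10}{3},\,\frac72,\ldots$. Our contributions are the following.
\begin{itemize}
\item For independent side information and arbitrary demands, $\RG\le R^*\le R_{ach}\le\rho_K\RG$ (Theorem~\ref{th:upper}). For dependent side information the same bound holds with an additive term that measures the dependence.

\item The factor $\rho_K$ is optimal for every $K\ge2$ (Theorem~\ref{th:twins}). It is also the supremum of the ratio between the optimal rates of two instances with independent side information and equal joint entropies (Corollary~\ref{cor:value}). If the side information may overlap, the supremum of $R^*/\RG$ is $K$ (Proposition~\ref{pr:overlap}).

\item In \cite[Example~2]{DKM}, every pair of users has a compatible function that serves both at the cost of one. With independent side information and $K\ge3$, this pairwise property implies that all $K$ users can be served at $(K+2)/(K-2)$ times the cost of one. A factor of at least $K/(K-1)$ is sometimes necessary (Theorem~\ref{th:pair}).
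\end{itemize}

\subsection{State of the Art}
\textbf{Linear computation broadcast:}
For linear demands and side information, the genie-aided bound is tight for two users~\cite{SJ}. Yao and Jafar determined the three-user rate, which can exceed this bound~\cite{YJ3}, and studied generic symmetric instances with $K$ users~\cite{YJK}.

\textbf{Non-linear computation broadcast:}
Ravi and Dey~\cite{RD} treated two users with complementary side information, and \cite{DKM} extended their graph scheme to $K$ users. The closest work is the extended version~\cite{MKD} of~\cite{DKM}. It gives multi-letter converses, and for $K$ binary datasets, one per user, it bounds the worst-case and average additive gaps between an achievable rate and the genie-aided bound when $K=3$ and $K=4$. We know of no earlier bound on $R^*/\RG$ for independent side information that is uniform in $K$, the alphabets and the demands.

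\textbf{Extra-entropic structure:}
Two-user instances with equal entropies and different rates appear in~\cite{SJ}, which also studies the extreme cases within a class of matching problems. We claim no novelty for the value $\rho_2=2$. A related separation, in a many-to-one linear computation model, is given in~\cite{Sun}.

\textbf{Proof techniques:}
Our scheme uses the copy construction of Zhang and Yeung~\cite{ZY}, best known as a source of non-Shannon inequalities, and the functional representation lemma~\cite[Appendix~B]{EK}. To obtain the exact constant we use a coupling theorem of Pebody~\cite{Peb}; see~\cite{WW} for a continuous counterpart. Our converses combine correlation bounds for inner products~\cite{CG,BNS} with the standard passage from parity bounds to product bounds, as in~\cite{VW}.

\section{System Model}
We use the model of~\cite{DKM}. The master node holds datasets $X=(X_1,\dots,X_N)$ with an arbitrary joint probability mass function (PMF) on a finite set. User $i\in[K]$ has side information $S_i$ and demands $f_i$, both functions of $X$. In our converse constructions $S_i$ is a subset of the datasets, as in~\cite{DKM}; the upper bounds do not need this. Write $Y_i=(S_i,f_i)$. For $T\subseteq[K]$ write $Y_T=(Y_i)_{i\in T}$, and likewise $S_T$ and $f_T$. Logarithms are to base $q$.

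A code of length $n$ and rate $R$ maps $n$ i.i.d.\ realizations $X^n$ to a message $M$ with at most $q^{nR}$ values. User $i$ estimates $f_i^n$ from $(M,S_i^n)$. The optimal rate $R^*$ is the infimum of the rates at which the probability that some user errs can tend to zero.\footnote{Requiring zero error and charging $H(M)/n$ gives the same rate; see \cite[Theorem~1]{SJ}.}

\begin{defi}[\textbf{Broadcast graph}~\cite{DKM}]
The vertices of the broadcast graph are the values of $X$ with positive probability. Two of them are adjacent if, for some $i$, they give the same $S_i$ and different $f_i$.
\end{defi}

By \cite[Theorem~1]{DKM},
\begin{equation}
R^*\le R_{ach}\triangleq\min_{P_{W|X}}\ \max_{i\in[K]} I(X;W\mid S_i),
\end{equation}
where $W$ is a random maximal independent set that contains $X$. It need not be a function of $X$. The genie-aided bound \cite[Proposition~2]{DKM}, optimized over the order $\pi$ of the users, is
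\begin{equation}
\RG\triangleq\max_{\pi}\sum_{k=1}^K H\big(f_{\pi(k)}\mid S_{\pi(k)},Y_{\pi(1)},\dots,Y_{\pi(k-1)}\big).
\label{eq:genie}
\end{equation}
We have $\RG\le R^*$ by Fano's inequality, because $H(M)\ge\sum_k I(M;f_k^n\mid S_k^n,Y^n_{[k-1]})$ for every labelling of the users.

\begin{defi}[\textbf{Entropy vector}]
The entropy vector of an instance is the list $\big(H(f_A,S_B)\big)_{A,B\subseteq[K]}$.
\end{defi}

The entropy vector determines $\RG$. It also determines
\begin{equation}
\Delta\triangleq\max_{T\subseteq[K]}I(S_T;S_{[K]\setminus T}),
\end{equation}
which is zero exactly when $S_1,\dots,S_K$ are mutually independent. We then say that the side information is \emph{independent}.

\begin{defi}[\textbf{Cost of a group}]
A finite random variable $U$, jointly distributed with $X$, \emph{serves} $T\subseteq[K]$ if $H(f_i\mid U,S_i)=0$ for all $i\in T$. The cost $C(T)$ is the infimum of $I(X;U)$ over such $U$.
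\end{defi}

If $U$ serves $[K]$, the support of $X$ given $U$ is an independent set. Extend it to a maximal one, $W=W(U)$. Since $S_i$ is a function of $X$, we get $I(X;W\mid S_i)\le I(X;W)\le I(X;U)$. Moreover, variables $U,U'$ serving $T,T'$ can be drawn independently given $X$, and then $I(X;U,U')\le I(X;U)+I(X;U')$. Hence
\begin{equation}
R_{ach}\le C([K]),\qquad C(T\cup T')\le C(T)+C(T').
\label{eq:sub}
\end{equation}
In fact, $C([K])$ is K\"orner's entropy~\cite{Kor} of the broadcast graph.

\begin{defi}[\textbf{Copy}~\cite{ZY}]
A copy of $Z$ over $Z'$ is a variable $V$ drawn from $P_{Z|Z'}(\cdot\mid Z')$, conditionally independently of all existing variables given $Z'$. Thus $(V,Z')$ has the same PMF as $(Z,Z')$.
\end{defi}

\section{$3$-User Instances: Examples}
The first example shows what the entropy vector can miss. The second shows how a copy lowers the rate.

\begin{ex}[\textbf{Equal entropies, rates $1$ and almost $3$}]
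\label{ex:twins}
Let $q=3$, and let all datasets be i.i.d.\ uniform. For each $e=(i,j)\in\{(1,2),(2,3),(3,1)\}$, user $i$ holds $x_e\in\F_3^L$ and $u_e\in\F_3$, and user $j$ holds $y_e\in\F_3^L$ and $v_e\in\F_3$. Each user $i$ also holds a pad $p_i\in\F_3$ and demands $f_i=d_i+p_i$. We compare two choices of $(d_1,d_2,d_3)$.

In the linear instance, $d_1=d_2=d_3=\sum_e u_e$. In the quadratic instance, $(d_1,d_2,d_3)$ is the unique solution of the three equations
\[
d_i+d_j=\langle x_e,y_e\rangle+u_e+v_e,\qquad e=(i,j).
\]
In both instances, for $\emptyset\ne A\subseteq B$, the entropy $H(d_A\mid S_B)$ is $1$ if $|B|\le2$ and $0$ if $|B|=3$. The pads make the demands of users outside $B$ uniform and independent of $Y_B$. So the entropy vectors agree, and $\RG=1$. The linear instance has $R^*=1$. Proposition~\ref{pr:ip} below shows that the quadratic instance has $R^*\to3$ as $L\to\infty$.
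\end{ex}

\begin{ex}[\textbf{Broadcasting a copy of a user}]
\label{ex:copy}
Let $X_0,\dots,X_3$ be independent, with $X_0$ uniform on $\F_q$. User $i\in[3]$ holds $X_i$ and demands $f_i=\tau_{i,X_i}(X_0)$, where each $\tau_{i,x}$ is a permutation of $\F_q$. The variable $Y_3$ serves all users, but it costs $1+H(X_3)$. A copy of $Y_3$ over $(Y_1,Y_2)$ is $V=(X_3',\tau_{3,X_3'}(X_0))$, where $X_3'$ is a fresh sample of $X_3$. It also serves all users, and $I(X;V)=1$.
\end{ex}

The copy in Example~\ref{ex:copy} is defined without reference to $X_0$. It is therefore available when the demands have no common part, and we use it next for arbitrary demands.

\section{$K$-User Instances: Achievability and Matching Converse}

\begin{theo}
\label{th:upper}
Every instance with $K\ge2$ users satisfies
\begin{equation}
\RG\le R^*\le R_{ach}\le\rho_K\RG+2\Delta .
\end{equation}
In particular, $R_{ach}\le\rho_K\RG$ if the side information is independent.
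\end{theo}

\begin{proof}
Put $R=C([K])-2\Delta$. By (\ref{eq:sub}), it suffices to show that $R\le\rho_K\RG$. If $K$ is odd, add a user whose side information and demand are constant. This changes none of $C([K])$, $\RG$, $\Delta$ and $\rho_K$. So assume $K=2m$.

\paragraph{Serving one group with a copy of another}
We first show that for disjoint $J,T\subseteq[K]$,
\begin{equation}
C(T)\le I(Y_J;Y_T)+\sum_{i\in T}H(f_i\mid S_i,Y_J).
\label{eq:copy}
\end{equation}
Let $V$ be a copy of $Y_J$ over $Y_T$. Then $I(X;V)=I(Y_J;Y_T)$, and $H(f_i\mid S_i,V)=H(f_i\mid S_i,Y_J)$ for $i\in T$.

For each $i\in T$, form a table $D_i$ indexed by the values $s$ that $S_i$ can take given $V$. Its entry at $s=S_i$ is $f_i$. Every other entry is drawn from $P_{f_i|S_i,V}(\cdot\mid s,V)$ with fresh randomness. Given $(V,S_i)$, all entries are independent and entry $s$ has this PMF, whatever the value of $S_i$. Hence $I(S_i;D_i\mid V)=0$. As $f_i=D_i(S_i)$,
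\[
I(X;D_i\mid V)=I(Y_i;D_i\mid V)=H(f_i\mid S_i,V).
\]
The variable $U=(V,(D_i)_{i\in T})$ serves $T$. The tables are independent given $(X,V)$, so $I(X;U)\le I(X;V)+\sum_{i\in T}I(X;D_i\mid V)$. This proves (\ref{eq:copy}).

\paragraph{Averaging over groups}
Let $h(J)=H(f_J\mid S_J)$, and let $h_j$ be its average over the sets $J$ of size $j$. Let $g_j$ be the average of $H(f_i\mid S_i,Y_J)$ over $|J|=j$ and $i\notin J$. Put $\sigma_j=g_0+\dots+g_{j-1}$, with $\sigma_0=0$. Then
\begin{equation}
0\le h_j\le\sigma_j\le\sigma_K\le\RG .
\label{eq:hs}
\end{equation}
The second inequality follows from the chain rule, since conditioning reduces entropy. The last holds because $\sigma_K$ is the average over $\pi$ of the sum in (\ref{eq:genie}).

For disjoint $J$ and $T$,
\[
I(Y_J;Y_T)=h(J)+h(T)-h(J\cup T)+I(S_J;S_T).
\]
By (\ref{eq:copy}), for $1\le t\le K$ and $0\le j\le K-t$, the average of $C(T)$ over $|T|=t$ is therefore at most $\beta(t,j)+\Delta$, where
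\[
\beta(t,j)\triangleq h_j+h_t-h_{t+j}+t\,g_j .
\]
This gives $R\le\beta(K,0)=Kg_0$, which settles $K=2$. From now on let $m\ge2$. Splitting the users into two groups and applying (\ref{eq:sub}) gives
\begin{equation}
R\le\beta(K-t,j)+\beta(t,j'),\qquad 1\le t<K,\quad 0\le j\le t,\quad 0\le j'\le K-t .
\label{eq:split}
\end{equation}

\paragraph{Eliminating the $h_j$}
Define
\[
\psi_j\triangleq\sigma_j+\frac{K-j}{2}\,g_j,\qquad \chi_j\triangleq\psi_j-\frac{K-j}{2K}\,R .
\]
We claim that, for positive integers $a,b,c$,
\begin{align}
\chi_0&\ge0,\label{eq:c0}\\
\chi_a+\chi_b+\chi_c&\ge0\quad\text{if }a+b+c=K,\label{eq:c3}\\
\chi_1+\chi_a+\chi_b+\chi_c&\ge0\quad\text{if }a+b+c=K-1.\label{eq:c4}
\end{align}
Inequality (\ref{eq:c0}) restates $R\le Kg_0$. For the other two, let $a\ge1$, $b\ge0$ and $a+b<K$. Apply (\ref{eq:split}) with $(t,j,j')=(a,a,b)$ and with $(t,j,j')=(a+1,a,b)$. Using (\ref{eq:hs}) and $\sigma_{a+1}=\sigma_a+g_a$, we obtain
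\begin{align}
R&\le2\psi_a+\sigma_b+a\,g_b+h_{K-a}-h_{a+b},\label{eq:E1}\\
R&\le2\psi_a+\sigma_b+(a+1)g_b+h_{K-1-a}-h_{a+b+1}-h_{K-1}.\label{eq:E2}
\end{align}

If $a+b+c=K$, average (\ref{eq:E1}) for the pairs $(a,b)$ and $(c,b)$. The $h$ terms cancel, and the explicit $g_b$ terms have average coefficient $(a+c)/2=(K-b)/2$. So $R\le\psi_a+\psi_b+\psi_c$, which is (\ref{eq:c3}).

If $a+b+c=K-1$, average both (\ref{eq:E1}) and (\ref{eq:E2}) for the same two pairs. The coefficient of $g_b$ is now $(a+c+1)/2=(K-b)/2$, and
\[
R\le\psi_a+\psi_b+\psi_c-\tfrac12h_{K-1}.
\]
Since $h_1=g_0$, inequality (\ref{eq:E1}) for the pair $(1,0)$ reads $R\le2\psi_1+h_{K-1}$. Adding half of it gives $\frac32R\le\psi_1+\psi_a+\psi_b+\psi_c$, which is (\ref{eq:c4}).

\paragraph{A telescoping sum}
Write $(x)_k=x(x-1)\cdots(x-k+1)$, and let $w_j=2/(K-j)_3$ for $0\le j<m$. Direct calculation gives
\begin{equation}
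\begin{gathered}
w_j=\frac{1}{(K-j-1)_2}-\frac{1}{(K-j)_2},\qquad
(K-j)w_j=\frac{2}{K-j-2}-\frac{2}{K-j-1},\\
w_j\psi_j=\frac{\sigma_{j+1}}{(K-j-1)_2}-\frac{\sigma_j}{(K-j)_2}.
\end{gathered}
\label{eq:tele}
\end{equation}
Summing the last two identities,
\[
\sum_{j=0}^{m-1}w_j\chi_j=\frac{\sigma_m}{m(m-1)}-\frac{mR}{K(K-1)(m-1)} .
\]
If this is nonnegative, then $R\le K(K-1)\sigma_m/m^2\le\rho_K\RG$, as required. In view of (\ref{eq:c0}), it remains to prove
\begin{equation}
\sum_{j=1}^{m-1}w_j\chi_j\ge0 .
\label{eq:goal}
\end{equation}
For $m=2$ this follows from (\ref{eq:c4}) with $a=b=c=1$. Assume $m\ge3$.

\paragraph{Coupling the group sizes}
We use the following case of \cite[Theorem~4]{Peb}: \emph{if a nonincreasing PMF on $\{0,\dots,p\}$, $p\ge0$, has mean $p/3$, then there are three jointly distributed variables, each with this PMF, whose sum is always $p$.}

Call a vector $z=(z_2,\dots,z_{m-1})$ \emph{balanced} if it is nonnegative and nondecreasing and $\sum_j(3j-K)z_j=0$. Write $z\cdot\chi=\sum_{j=2}^{m-1}z_j\chi_j$. After normalization and the reflection $j\mapsto m-1-j$, a nonzero balanced vector meets the hypothesis above with $p=m-3$. Reflecting back gives a random triple $(a,b,c)$ with sum $K$ and marginals proportional to $z$. Taking expectations in (\ref{eq:c3}) yields
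\begin{equation}
z\cdot\chi\ge0\quad\text{for every balanced }z.
\label{eq:bal}
\end{equation}

Put $\theta=6/(K)_4=3w_1/K$. Suppose that $z$ is balanced and that
\begin{equation}
\textstyle\sum_j z_j=(K-4)\theta,\qquad z_2\ge\theta .
\label{eq:z}
\end{equation}
Adjoining $z_1=\theta$ gives a nondecreasing vector with total mass $(K-3)\theta$ and mean index $(K-1)/3$. The same argument, with $p=m-2$ and (\ref{eq:c4}), gives
\[
\chi_1+\frac{3(\theta\chi_1+z\cdot\chi)}{(K-3)\theta}\ge0,
\qquad\text{that is,}\qquad w_1\chi_1+z\cdot\chi\ge0 .
\]
The vector $w=(w_2,\dots,w_{m-1})$ is balanced, because (\ref{eq:tele}) gives
\[
\sum_{j=2}^{m-1}(K-j)w_j=\frac{2(m-2)}{(m-1)(2m-3)}=\frac{2K}{3}\sum_{j=2}^{m-1}w_j .
\]
If $w-z$ is nonnegative and nondecreasing, it is therefore balanced too, and adding (\ref{eq:bal}) for $w-z$ proves (\ref{eq:goal}).

\paragraph{Choice of $z$}
We need a balanced $z$ that satisfies (\ref{eq:z}) and leaves $w-z$ nonnegative and nondecreasing. For $m=3$, take $z_2=2\theta=w_1\le w_2$.

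For $m\ge4$, let $l=\lfloor m/3\rfloor$, so that $m-l\ge3$. Spread a fraction $1-\lambda$ of the mass $(K-4)\theta$ evenly over $\{2,\dots,m-1\}$, and the rest evenly over $\{m-l,\dots,m-1\}$. The mean index is $(m+1)/2\le K/3$ at $\lambda=0$, and $(3m-l)/4\ge K/3$ at $\lambda=\frac12$. So some $\lambda\in[0,\frac12]$ gives a balanced $z$. Its first entry is $z_2=2(1-\lambda)\theta$, and hence $\theta\le z_2\le2\theta\le w_2$.

The only possible increase of $z$ is at $j=m-l$, and its size is $2(m-2)\lambda\theta/l\le3\theta$. Since $m+l+1\le\frac34K$ for $m\ge4$, the increase of $w$ there is
\[
w_{m-l}-w_{m-l-1}=\frac{6}{(m+l+1)_4}\ge\Big(\frac43\Big)^4\theta>3\theta .
\]
Thus $w-z$ is nonnegative and nondecreasing, which completes the proof.
\end{proof}

To show that $\rho_K$ is optimal, we need a converse that uses more than the entropy vector. The next one holds for arbitrary block codes.

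\begin{prop}
\label{pr:ip}
Let $q$ be prime, let the datasets be i.i.d.\ uniform on $\F_q$, and let $S_1,\dots,S_K$ be disjoint sets of datasets. Let $\mathcal E$ be a set of $E\ge1$ ordered pairs of distinct users. For each $e=(i,j)\in\mathcal E$, let $x_e$ and $y_e$ be vectors of $L$ datasets held by users $i$ and $j$, respectively, with no dataset used twice. Suppose that
\[
\langle x_e,y_e\rangle=\alpha_e(Y_i)+\alpha_e'(Y_j)
\]
for some $\F_q$-valued functions $\alpha_e,\alpha_e'$. Then
\begin{equation}
R^*\ge E\big(1-\log_q(1+q^{1-L/(2E)})\big).
\label{eq:ip}
\end{equation}
\end{prop}

\begin{proof}
Fix a code of length $n$ and one value of the message. With this value, user $i$ forms an estimate $\hat Y_i^n$ that depends only on $S_i^n$. For $e=(i,j)$ and $t\in[n]$, put
\[
\delta_{e,t}=\langle x_{e,t},y_{e,t}\rangle-\alpha_e(\hat Y_{i,t})-\alpha'_e(\hat Y_{j,t}).
\]
If all estimates are correct, then $\delta=0$. Let $\omega$ be a primitive complex $q$-th root of unity. Under the unconditioned law of $X^n$,
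\[
P(\delta=0)=q^{-nE}\sum_{\xi\in\F_q^{\mathcal E\times[n]}}\mathbb E\,\omega^{\langle\xi,\delta\rangle}.
\]
Let $\xi$ have $|\xi|$ nonzero entries. Some $e=(i,j)$ accounts for $s\ge|\xi|/E$ of them. Collect the corresponding $x_{e,t}$ and $y_{e,t}$ into $x,y\in\F_q^{sL}$, and condition on all other data. No estimate depends on both $x$ and $y$. Hence
\[
\omega^{\langle\xi,\delta\rangle}=\mu(x)\,\nu(y)\,\omega^{\langle x,Qy\rangle},
\]
where $|\mu|=|\nu|=1$ and $Q$ is diagonal and invertible. The matrix $(\omega^{\langle x,Qy\rangle})_{x,y}$ has orthogonal rows and operator norm $q^{sL/2}$. So $|\mathbb E\,\omega^{\langle\xi,\delta\rangle}|\le q^{-sL/2}\le q^{-|\xi|L/(2E)}$. Summing over $\xi$ gives
\[
P(\delta=0)\le q^{-nE}\big(1+q^{1-L/(2E)}\big)^{nE}.
\]
By a union bound over the message values, the success probability tends to zero at every rate below the right side of (\ref{eq:ip}).
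\end{proof}

We now extend Example~\ref{ex:twins} to $K$ users.

\begin{theo}
\label{th:twins}
Let $K\ge2$ and $\epsilon>0$, and let $q$ be a prime that is sufficiently large in terms of $K$. There are two instances with i.i.d.\ uniform datasets over $\F_q$, disjoint side information, demands in $\F_q^{K-1}$ and the same entropy vector, such that:
\begin{enumerate}
\item[(i)] the first has linear demands and $R^*=\RG=\lfloor K^2/4\rfloor$;
\item[(ii)] the second has quadratic demands and $R^*\ge K(K-1)-\epsilon$.
\end{enumerate}
\end{theo}

\begin{proof}
\setcounter{paragraph}{0}
Let $\mathcal E$ consist of all $K(K-1)$ ordered pairs of distinct users, and put $\kappa(t)=t(K-t)$.

\paragraph{Datasets and entropies}
For each $e=(i,j)\in\mathcal E$, user $i$ holds $x_e\in\F_q^L$ and $u_e\in\F_q$, and user $j$ holds $y_e\in\F_q^L$ and $v_e\in\F_q$. Each user $i$ also holds a pad $p_i\in\F_q^{K-1}$ and demands $f_i=d_i+p_i$, where $d_i$ does not depend on any pad.\footnote{Each user holds $(K-1)(2L+3)$ symbols. Grouping them into symbols of $\F_{q^{K-1}}$ makes every demand a single field element.} We will show that both instances satisfy
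\begin{equation}
H(d_A\mid S_B)=\min\{\kappa(|A|),\kappa(|B|)\}\qquad\text{for }A\subseteq B .
\label{eq:profile}
\end{equation}
Because of the pads, for arbitrary $A$ and $B$,
\[
H(f_A,S_B)=H(S_B)+(K-1)|A\setminus B|+H(d_{A\cap B}\mid S_B).
\]
So (\ref{eq:profile}) implies that the entropy vectors agree. It also makes the $k$-th term of (\ref{eq:genie}) equal to $(\kappa(k)-\kappa(k-1))^+$, whence $\RG=\max_t\kappa(t)=\lfloor K^2/4\rfloor$.

Below we twice choose a matrix at which certain nonzero polynomials in its entries do not vanish. Their number and degrees are bounded in terms of $K$, so this is possible for large $q$. We write $a=|A|$ and $b=|B|$.

\paragraph{The quadratic instance}
Let $\Lambda$ be a square matrix with rows indexed by $\mathcal E$ and with a block of $K-1$ columns for each user. In row $(i,j)$, the entries in blocks $i$ and $j$ are free and all others are zero. If the free entries are indeterminates, the rank of any submatrix is the largest size of a matching among its free positions~\cite{Edm}. By K\"onig's theorem, this is the least number of rows and columns that cover those positions. Choose values in $\F_q$ that preserve all these ranks. The rows $(i,\cdot)$ can be matched to the columns of block $i$, so $\Lambda$ is invertible. Define $d=(d_1,\dots,d_K)$ by
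\[
(\Lambda d)_e=\langle x_e,y_e\rangle+u_e+v_e,\qquad e\in\mathcal E .
\]
Row $e=(i,j)$ involves only $d_i=f_i-p_i$ and $d_j=f_j-p_j$. Proposition~\ref{pr:ip} therefore applies with $E=K(K-1)$, and it gives the bound in (ii) for large $L$.

To check (\ref{eq:profile}), condition on $S_B$. This fixes $(\Lambda d)_e$ for the $b(b-1)$ pairs inside $B$. The other coordinates of $\Lambda d$ are i.i.d.\ uniform, since each contains its own unseen $u_e$ or $v_e$. So $d_B$ is uniform on a coset of a subspace $\mathcal N$ of dimension $b(K-1)-b(b-1)=\kappa(b)$.

The vectors of $\mathcal N$ that vanish on the blocks in $A$ form a space of dimension $(b-a)(K-1)-r$. Here $r$ is the rank of the submatrix with the rows inside $B$ and the blocks in $B\setminus A$. A smallest cover of this submatrix uses all or none of the columns of each block. If it uses the blocks in $A'\setminus A$, where $A\subseteq A'\subseteq B$ and $|A'|=c$, then the rows it needs are exactly those inside $B$ but not inside $A'$. Thus
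\[
r=\min_{a\le c\le b}\big[(c-a)(K-1)+b(b-1)-c(c-1)\big],
\]
and
\[
H(d_A\mid S_B)=\kappa(b)-(b-a)(K-1)+r=\min_{a\le c\le b}\kappa(c).
\]
As $\kappa$ is concave, this is (\ref{eq:profile}).

\paragraph{The linear instance}
We use a non-symmetric version of the subspaces in Blom's key distribution scheme~\cite{Blom}. Let $k_1=\lfloor K/2\rfloor$ and $k_2=\lceil K/2\rceil$. Choose Vandermonde vectors $\eta_1,\dots,\eta_K\in\F_q^{k_1}$, any $k_1$ of which are independent, and likewise $\zeta_1,\dots,\zeta_K\in\F_q^{k_2}$. Put
\[
\mathcal V_i=\eta_i\otimes\F_q^{k_2}+\F_q^{k_1}\otimes\zeta_i\ \subseteq\ \F_q^{k_1k_2},\qquad \mathcal V_T=\sum_{i\in T}\mathcal V_i .
\]
The quotient by $\mathcal V_T$ is the tensor product of $\F_q^{k_1}/\mathrm{span}(\eta_i)_{i\in T}$ and $\F_q^{k_2}/\mathrm{span}(\zeta_i)_{i\in T}$. For $|T|=t$, therefore,
\[
\dim\mathcal V_T=k_1k_2-(k_1-t)^+(k_2-t)^+=\max_{c\le t}\kappa(c).
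\]
In particular $\dim\mathcal V_i=K-1$. Let the columns of $\Pi_i$ be a basis of $\mathcal V_i$. Choose a square matrix $\Phi$ whose bilinear form has rank $\min\{\dim\mathcal V_T,\dim\mathcal V_{T'}\}$ on $\mathcal V_T\times\mathcal V_{T'}$ for all $T,T'$. Each of these conditions holds for some $\Phi$, and so is ensured by the nonvanishing of a minor that is a nonzero polynomial in $\Phi$. With $u_i=(u_{(i,j)})_{j\ne i}$, define
\[
Z=\sum_{i=1}^K\Pi_iu_i,\qquad d_i=\Pi_i^{\mathsf T}\Phi Z .
\]
Broadcasting $Z$ serves all users at rate $k_1k_2=\lfloor K^2/4\rfloor$. Given $S_B$, the vector $Z$ is uniform on a coset of $\mathcal V_{[K]\setminus B}$. Using $\kappa(c)=\kappa(K-c)$, we get
\[
H(d_A\mid S_B)=\min\Big\{\max_{c\le a}\kappa(c),\ \max_{c\ge b}\kappa(c)\Big\}.
\]
This equals $\min\{\kappa(a),\kappa(b)\}$ in each of the cases $b\le K/2$, $a\le K/2\le b$ and $K/2\le a$. So (\ref{eq:profile}) holds, and (i) follows.
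\end{proof}

\begin{cor}
\label{cor:value}
Fix $K\ge2$, and consider instances with independent side information and positive optimal rate. The supremum of the ratio between the optimal rates of two instances with the same entropy vector is $\rho_K$. No lower bound on $R^*$ that depends only on the entropy vector is within a fixed factor smaller than $\rho_K$ on all these instances.
\end{cor}

\begin{proof}
Two instances with the same entropy vector have the same $\RG$. By Theorem~\ref{th:upper}, both rates lie in $[\RG,\rho_K\RG]$. The pair in Theorem~\ref{th:twins} has ratio arbitrarily close to $\rho_K$. A lower bound that depends only on the entropy vector is at most $\lfloor K^2/4\rfloor$ on both members of that pair.
\end{proof}

The next result shows that for $K\ge4$ the term $2\Delta$ in Theorem~\ref{th:upper} cannot simply be dropped.

\begin{prop}
\label{pr:overlap}
Over all instances with $K\ge2$ users and $\RG>0$, the supremum of $R^*/\RG$ is $K$.
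\end{prop}

\begin{proof}
Taking $J=\emptyset$ in (\ref{eq:copy}) gives $R^*\le\sum_iH(f_i\mid S_i)\le K\RG$.

For the other direction, let $q=2$. Let $X_1,\dots,X_K$ be independent uniform binary arrays $X_i=(X_{i,k,l})_{k\in[K],\,l\in[L]}$. User $k$ holds every array except $X_k$ and demands $f_k=\sum_{l}\prod_{i}X_{i,k,l}$, a generalized inner product of length $L$. Any two users together know all the data, so $\RG\le1$.

We use the following bound~\cite{BNS,VW}. If $G$ is a generalized inner product of $K$ independent uniform vectors of length $L'$, and $\mu_k$ is a sign that does not depend on the $k$-th vector, then $|\mathbb E\,(-1)^G\prod_k\mu_k|\le\gamma^{L'}$, where $\gamma<1$ depends only on $K$.

Fix a message value, put $\delta_{k,t}=f_{k,t}-\hat f_{k,t}$, and expand $P(\delta=0)$ as in Proposition~\ref{pr:ip}. A sum of $s$ of the $f_{k,t}$ is a generalized inner product of length $sL$. After conditioning on the remaining data, we see that the term indexed by $\xi$ has modulus at most $\gamma^{|\xi|L}$. Hence $P(\delta=0)\le2^{-nK}(1+\gamma^L)^{nK}$. It follows that $R^*\ge K-K\log_2(1+\gamma^L)$, which tends to $K$ as $L\to\infty$.
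\end{proof}

We finally turn to compatible functions. In \cite[Example~2]{DKM}, each pair of users is served by a function $Z_{ij}$ of the datasets with
\begin{equation}
H(Z_{ij})=H(f_i\mid S_i)=H(f_j\mid S_j).
\label{eq:comp}
\end{equation}
Whenever this happens, $H(Z_{ij}\mid Y_i)=H(Z_{ij}\mid S_i)-H(f_i\mid S_i)\le0$. So $Z_{ij}$ is a function of $Y_i$, and
\begin{equation}
H(f_j\mid S_j,Y_i)=0\qquad\text{for all }i\ne j .
\label{eq:weak}
\end{equation}
Serving the users in pairs costs $\lceil K/2\rceil$ times the single-user rate. With two successive copies, the factor instead tends to one.

\begin{theo}
\label{th:pair}
Let $K\ge3$ and $H_{\max}=\max_iH(f_i\mid S_i)$. If the side information is independent and (\ref{eq:weak}) holds, then
\begin{equation}
H_{\max}\le R^*\le R_{ach}\le\frac{K+2}{K-2}\,H_{\max}.
\end{equation}
There is an instance with independent side information in which every pair has a compatible function satisfying (\ref{eq:comp}) and $R^*\ge\frac{K}{K-1}H_{\max}>0$.
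\end{theo}

\begin{proof}
The first inequality holds because $H_{\max}\le\RG$. Split $[K]$ into $J$ and $T$, with $|J|=\lfloor K/2\rfloor$. Independence and (\ref{eq:weak}) give
\[
\sum_{j\in J}I(S_j;Y_T)\le I(S_J;Y_T)\le H(f_T\mid S_T)\le H_{\max}.
\]
Take $j\in J$ with the smallest term, and let $V$ be a copy of $Y_j$ over $Y_T$. By (\ref{eq:weak}), $V$ serves $T$. Also
\[
I(X;V)=I(Y_j;Y_T)\le I(S_j;Y_T)+H(f_j\mid S_j)\le\Big(1+\frac1{|J|}\Big)H_{\max}.
\]

Next take $i\in T$ minimizing $I(S_i;V,Y_J)$, and let $V'$ be a copy of $S_i$ over $(V,Y_J)$. The pair $(V,S_i)$ determines $Y_i$, so it serves $J$. Hence $U=(V,V')$ serves $J$ as well as $T$. In particular, $(U,S_J)$ determines $(V,Y_J)$. By independence,
\[
I(X;V'\mid V)=I(S_i;Y_J\mid V)\le\frac{I(S_T;V,Y_J)}{|T|}\le\frac{I(S_T;U\mid S_J)}{|T|}\le\frac{I(X;U)}{|T|}.
\]
Since $I(X;U)=I(X;V)+I(X;V'\mid V)$, we conclude that
\[
R_{ach}\le I(X;U)\le\frac{|T|}{|T|-1}\cdot\frac{|J|+1}{|J|}\,H_{\max}.
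\]
The factor is $\frac{K+2}{K-2}$ for even $K$, and $\big(\frac{K+1}{K-1}\big)^2<\frac{K+2}{K-2}$ for odd $K$.

For the last statement, let $q>K$ be prime and let $\xi_1,\dots,\xi_K$ be i.i.d.\ uniform on $\F_q$. The datasets $X_i=\sum_{k\ne i}\xi_k$ are an invertible linear image of these, so they are i.i.d.\ uniform too. Let $S_i=X_i$ and $f_i=(\xi_k)_{k\ne i}$. Then $H(f_i\mid S_i)=K-2$, and $Z_{ij}=(\xi_k)_{k\ne i,j}$ serves $\{i,j\}$ and satisfies (\ref{eq:comp}). Han's inequality~\cite{Han}, applied to $\xi_1^n,\dots,\xi_K^n$ given $M$, and Fano's inequality give
\[
(K-1)H(M)\ge\sum_{i=1}^K I(M;Y_i^n)\ge nK(K-2)-o(n).\qedhere
\]
\end{proof}

The last argument also applies to \cite[Example~2]{DKM}. There the kernels of $Y_1,Y_2,Y_3$ are spanned by $(0,1,2)$, $(1,0,2)$ and $(1,1,0)$, which form a basis of $\F_3^3$. So $R^*\ge3/2$, in agreement with~\cite{YJ3}. The smaller figure $1.42$ reported in~\cite{DKM} leaves out the cost of telling the users whether $X_2=0$.

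\textbf{Discussion.}
With independent side information, the entropy vector determines the optimal rate to within exactly the factor $\rho_K<4$. The genie-aided bound attains this guarantee, so further information inequalities applied to that vector cannot improve it in the worst case. Our extremal instances use long side information, and the worst case over a fixed small alphabet may be smaller. Two questions remain open. We do not know whether $R^*/\RG$ is bounded by a function of $d$ alone when the datasets are independent and each is held by at most $d\ge2$ users. We also do not know the exact factor in Theorem~\ref{th:pair}, which lies between $K/(K-1)$ and $(K+2)/(K-2)$.

\begin{thebibliography}{99}
\bibitem{SJ} H.~Sun and S.~A. Jafar, ``On the capacity of computation broadcast,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020, arXiv:1903.07597.
\bibitem{DKM} M.~R. Deylam Salehi, V.~K. Kizhakke Purakkal, and D.~Malak, ``Non-linear function computation broadcast,'' in \emph{Proc. IEEE ISIT}, 2025, arXiv:2502.13688.
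\bibitem{YJ3} Y.~Yao and S.~A. Jafar, ``The capacity of 3 user linear computation broadcast,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024, arXiv:2206.10049.
\bibitem{YJK} Y.~Yao and S.~A. Jafar, ``On the generic capacity of $K$-user symmetric linear computation broadcast,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, 2024, arXiv:2209.07602.
\bibitem{RD} J.~Ravi and B.~K. Dey, ``Broadcast function computation with complementary side information,'' 2016, arXiv:1610.00867.
\bibitem{MKD} D.~Malak, V.~Kumar K.~P., and M.~R. Deylam Salehi, ``Graph-theoretic bounds for non-linear function computation broadcast,'' 2026, arXiv:2610.08202.
\bibitem{Sun} H.~Sun, ``Capacity meets the four subspace problem: Distributed linear computation and the cross-ratio,'' 2026, arXiv:2610.42023.
\bibitem{ZY} Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
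\bibitem{EK} A.~El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{Peb} L.~Pebody, ``Proof of a conjecture of Kleinberg--Sawin--Speyer,'' \emph{Discrete Analysis}, 2018, arXiv:1608.05740.
\bibitem{WW} B.~Wang and R.~Wang, ``The complete mixability and convex minimization problems with monotone marginal densities,'' \emph{J. Multivariate Anal.}, vol.~102, 2011.
\bibitem{CG} B.~Chor and O.~Goldreich, ``Unbiased bits from sources of weak randomness and probabilistic communication complexity,'' \emph{SIAM J. Comput.}, vol.~17, 1988.
\bibitem{BNS} L.~Babai, N.~Nisan, and M.~Szegedy, ``Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs,'' \emph{J. Comput. Syst. Sci.}, vol.~45, 1992.
\bibitem{VW} E.~Viola and A.~Wigderson, ``Norms, XOR lemmas, and lower bounds for polynomials and protocols,'' \emph{Theory of Computing}, vol.~4, 2008.
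\bibitem{Kor} J.~K\"orner, ``Coding of an information source having ambiguous alphabet and the entropy of graphs,'' in \emph{Trans. 6th Prague Conf. Inf. Theory}, 1973.
\bibitem{Edm} J.~Edmonds, ``Systems of distinct representatives and linear algebra,'' \emph{J. Res. Nat. Bur. Standards}, vol.~71B, 1967.
\bibitem{Blom} R.~Blom, ``An optimal class of symmetric key generation systems,'' in \emph{Proc. EUROCRYPT}, 1984.
\bibitem{Han} T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Inf. Control}, vol.~36, 1978.
\end{thebibliography}
\end{document}
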